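\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal D}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}

\title{\Large\bf A Short Proof of the Asymptotic Theory for Spatially Varying
Coefficient Models with Jump Discontinuities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Zhu, Fan and Kong (2014) estimate piecewise smooth coefficient images by an
iterative smoother with data-driven weights. Their two main theorems give its
bias, its linear expansion, the consistency of its variance estimate and its
asymptotic normality. We derive both theorems from one inequality, which
compares each adaptive weight with the weight used by an oracle that knows the
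jumps. On a single event of probability tending to one, the inequality passes
deterministically from each iteration to the next. The covariance estimate
that enters the weights is handled by the triangle inequality in
$\mathbb R^n$. The only probabilistic tools are standard tail bounds and the
classical limit theorems. We also state the regularity conditions that the
original proof uses implicitly, and show by examples that the printed
statements can fail without them.
\end{abstract}

\noindent{\it Key Words}: Adaptive weights; Asymptotic normality; Jumping
surface model; Oracle smoother; Propagation-separation.

\section{Introduction}

The purpose of this paper is to give a short, self-contained proof of the main
theorems of Zhu, Fan and Kong (2014), hereafter ZFK. In their spatially
varying coefficient model, images from $n$ subjects are recorded at $N$ common
voxels and regressed on covariates. Each coefficient is a piecewise smooth
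function of location with unknown jumps. It is estimated by multiscale
adaptive and sequential smoothing (MASS), which averages the voxelwise least
squares estimates over growing balls and discounts voxels that appear to lie
across a jump. Theorems 3 and 4 of ZFK say that MASS behaves like an oracle
that knows the jumps, for piecewise constant and for piecewise smooth
coefficients respectively. Our references to ZFK follow the numbering of the
arXiv version and its supplement.

A proof has to overcome two difficulties. The first is feedback: the weights
at each step depend on all earlier steps and on the very data being averaged.
The second is that the weights involve an estimated spatial covariance, which
must be accurate at all pairs of voxels simultaneously.

Work on the first difficulty goes back to the propagation-separation method of
Polzehl and Spokoiny (2000, 2006). The idea that accuracy at one step
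separates distinct regions at the next is theirs, and we use it too. Becker
and Math\'e (2013) develop it for independent exponential family observations,
assuming a propagation condition on the behavior of the algorithm under
homogeneity. Li et al.\ (2011) carry the method over to regression with many
subjects. ZFK compare MASS with oracle weights by two inductions, one for each
theorem. Each induction carries four asymptotic statements and treats interior
and boundary voxels separately. We know of no other proof of their theorems.
Yu et al.\ (2021) obtain asymptotic normality in a similar model, but for a
spline estimator without adaptive weights.

The second difficulty belongs to functional data analysis; see Hall, M\"uller
and Wang (2006) and Zhu, Li and Kong (2012) for covariance estimates built
from smoothed curves. ZFK expand their estimate into cross products and
control these through seven uniform bounds, drawing on Einmahl and Mason
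(2000) and Li and Hsing (2010). We use instead the familiar device of keeping
only the size of the local linear weights, as in Tsybakov (2009, Section 1.6)
and, for covariance kernels, Berger and Holzmann (2024).

Our proof is simpler in three respects.
\begin{itemize}
\item One deterministic induction on one inequality, (\ref{key}) below, covers
both theorems and all voxels. The conclusions follow by summing it.
\item The covariance estimate is treated as a Gram matrix. It is enough to
approximate the underlying vectors in norm, so no cross products arise.
\item The inequality is entrywise, so a first moment bound gives a remainder
$o_p(n^{-1/2})$ at each voxel. Asymptotic normality requires this order. The
original argument stops at $o_p(\sqrt{\log N/n})$.
\end{itemize}

We prove all four parts of both theorems, with no stronger rate conditions on
the tuning constant or the jump sizes. The printed statements do, however,
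need qualification. The original proof relies on four conditions that are not
among its listed assumptions; we state them as (R1)--(R4). One makes the
estimator well defined, and the result is false if any of the other three is
dropped. In addition, the multiplicative expansion in part (ii) holds voxel by
voxel, and the bias rate in the piecewise smooth case requires radii of the
largest permitted order. Examples show that neither of these two readings can
be dropped.

Section 2 presents the model, the estimator and the theorems. Section 3
contains the examples and Section 4 a brief discussion. The assumptions are
collected in Section 5, and the entire proof is in Section 6.

\section{Spatially Varying Coefficient Model with Jumps}

\subsection{Model Setup}

Let $\D\subset\mathbb R^3$ be compact, and let
$\D_0=\{d_1,\dots,d_N\}\subset\D$ be the grid of voxels. The letters $a,b,b'$
always denote voxels, and $B(d,t)$ is the open ball with center $d$ and radius
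$t$. We observe covariates $\bx_i\in\mathbb R^p$ and, on $\D_0$, the images
\[
y_i(d)=\bx_i^T\bbeta(d)+\eta_i(d)+\epsilon_i(d),\qquad i=1,\dots,n.
\]
The centered process $\eta_i$ has covariance $\Sigma_\eta$. The centered
errors $\epsilon_i(d)$ are independent across locations, with variances
$\Sigma_\epsilon(d,d)$. Put
\[
\Sigma_y(a,b)=\Sigma_\eta(a,b)+\Sigma_\epsilon(a,a)\one(a=b),\qquad
S_y=\max_a\Sigma_y(a,a).
\]

MASS treats the coordinates of $\bbeta$ one at a time, so we fix $j$ and write
$\beta$ for the true $j$th coordinate. The domain is partitioned into finitely
many pieces, and $\beta$ is smooth in the interior of each piece (relative to
$\D$). The rest of $\D$ is the \emph{jump surface}; we take the word surface
to imply volume zero. The \emph{local patch} $P(a,t)$ is the path component of
$a$ in $\D\cap B(a,t)$ with the jump surface removed. It lies in the interior
of one piece. We call $\beta$ \emph{piecewise constant} if it is constant in
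the interior of each piece.

\subsection{Estimation Procedure}

\subsubsection{Stage (I)}

Let $\Omega_n=\sum_i\bx_i\bx_i^T$. The least squares estimate is
$\hat\bbeta(a)=\Omega_n^{-1}\sum_i\bx_iy_i(a)$. Its $j$th coordinate is
denoted by $\hat\beta(a)$, and its residuals by
$\hat e_i(a)=y_i(a)-\bx_i^T\hat\bbeta(a)$. Let $\hat\kappa$ and $\kappa$ be
the $(j,j)$ entries of $n\Omega_n^{-1}$ and $(E\bx_1\bx_1^T)^{-1}$.

Each residual image is smoothed by local linear regression with a kernel
$K_{loc}$ and a bandwidth $h$. With $z_{ab}=(1,(b-a)^T/h)^T$ and
$k_{ab}=\prod_{q=1}^3K_{loc}((b_q-a_q)/h)$, the smoothing weights are
\[
g_{ab}=(1,0,0,0)\,Q_a^{-1}z_{ab}k_{ab},\qquad
Q_a=\sum_bk_{ab}z_{ab}z_{ab}^T .
\]
Set $\hat\eta_i(a)=\sum_bg_{ab}\hat e_i(b)$ and
$\hat\epsilon_i(a)=\hat e_i(a)-\hat\eta_i(a)$. The covariance estimate is
\[
\hat\Sigma_y(a,b)=\frac1{n-p}\sum_i\hat\eta_i(a)\hat\eta_i(b)
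+\frac{\one(a=b)}n\sum_i\hat\epsilon_i(a)^2 .
\]

\subsubsection{Stage (II)}

Choose bounded radii $0=h_0<h_1<\dots<h_S$, a kernel $K_{st}$ and a tuning
constant $C_n$. Start from $w_0(a,b)=\one(a=b)$. The weights at step $s$ give
an estimate and a scaled variance estimate,
\[
\hat\beta_s(a)=\sum_bw_s(a,b)\hat\beta(b),\qquad
\hat v_s(a)=\hat\kappa\sum_{b,b'}w_s(a,b)w_s(a,b')\hat\Sigma_y(b,b').
\]
For $s\ge1$ the weights, normalized to sum to one over $b$, are
\begin{equation}\label{update}
w_s(a,b)\ \propto\ K_{loc}\Big(\frac{\|a-b\|}{h_s}\Big)\,
K_{st}\Big(\frac{n\{\hat\beta_{s-1}(a)-\hat\beta_{s-1}(b)\}^2}
{C_n\,\hat v_{s-1}(a)}\Big).
\end{equation}
As in the theorems and proofs of ZFK, $S$ is fixed, the bandwidths are
nonrandom, and the early stopping rule of their implementation is not applied.

\subsection{Theoretical Results}

Write $\ell_n=\log(1+N)$, $r_n=\sqrt{\ell_n/n}$ and
$\Delta(b)=\hat\beta(b)-\beta(b)$. The oracle weights are $w_0^o=w_0$ and,
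again normalized over $b$,
\begin{equation}\label{oracle}
w_s^o(a,b)\ \propto\ K_{loc}(\|a-b\|/h_s)\,
\one\{|\beta(a)-\beta(b)|\le\delta_s\},\qquad s\ge1 .
\end{equation}
Here $\delta_s=0$ in the piecewise constant case. In the piecewise smooth case
$\delta_s=K_\beta h_s+\delta_L$, with $K_\beta$ and $\delta_L$ from (C9) and
(C11). The pseudo-true value, the oracle error and the oracle variance are
\begin{gather*}
\tilde\beta_s(a)=\sum_bw_s(a,b)\beta(b),\qquad
L_s(a)=\sum_bw_s^o(a,b)\Delta(b),\\
v_s(a)=\kappa\sum_{b,b'}w_s^o(a,b)w_s^o(a,b')\Sigma_y(b,b').
\end{gather*}
A \emph{fixed voxel} means $a=d_m$ with $m$ not depending on $n$. We begin
with Theorem 3 of ZFK.

\begin{theorem}\label{thm1}
Let $\beta$ be piecewise constant, and assume (C1)--(C7), (C9), (C10) and
(R1)--(R4) of Section 5. Then, for $0\le s\le S$:
\begin{itemize}
\item[(i)] $\max_a|\tilde\beta_s(a)-\beta(a)|=o_p(r_n)$;
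\item[(ii)] $\hat\beta_s(a)-\beta(a)=L_s(a)\{1+o_p(1)\}$ at each fixed voxel,
and\\ $\max_a|\hat\beta_s(a)-\beta(a)-L_s(a)|=o_p(r_n)$;
\item[(iii)] $\max_a|\hat v_s(a)-v_s(a)|=o_p(1)$;
\item[(iv)] $\sqrt{n/v_s(a)}\,\{\hat\beta_s(a)-\beta(a)\}$ is asymptotically
standard normal at each fixed voxel.
\end{itemize}
\end{theorem}

{\sc Remark 1}. In the notation of ZFK, $w_s^o$ is $\tilde\omega_j^{(0)}$ and
$v_s$ is $\Sigma_j^{(0)}$. Since $v_s$ changes with $n$, we write (iv) in
standardized form. The additive statement in (ii) is the uniform form of the
expansion. The factor $1+o_p(1)$ cannot be made uniform over voxels, because
$L_s$ nearly vanishes at some of them; see Example 2(b).

We turn to Theorem 4 of ZFK.

\begin{theorem}\label{thm2}
Let $\beta$ be piecewise smooth, and assume (C1)--(C7), (C9), (C11) and
(R1)--(R3). Then, for $0\le s\le S$:
\begin{itemize}
\item[(i)] $\max_a|\tilde\beta_s(a)-\beta(a)|\le K_\beta h_s+\delta_L+o_p(r_n)$,
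and the left side is $O_p(h_s)$ when $h_1\asymp r_n$;
\item[(ii)] $\hat\beta_s(a)-\tilde\beta_s(a)=L_s(a)\{1+o_p(1)\}$ at each fixed
voxel, and\\ $\max_a|\hat\beta_s(a)-\tilde\beta_s(a)-L_s(a)|=o_p(r_n)$;
\item[(iii)] $\max_a|\hat v_s(a)-v_s(a)|=o_p(1)$;
\item[(iv)] $\sqrt{n/v_s(a)}\,\{\hat\beta_s(a)-\tilde\beta_s(a)\}$ is
asymptotically standard normal at each fixed voxel.
\end{itemize}
\end{theorem}

{\sc Remark 2}. Now $w_s^o$ and $v_s$ are the $\tilde\omega_j^{(1)}$ and
$\Sigma_j^{(1)}$ of ZFK's Section 2.3, where the threshold in (\ref{oracle})
is written $O(h_s)$. By (\ref{gap}) below, all thresholds in
$[\delta_s,\delta_U)$ give the same weights. The original proof also reaches a
bound of the first form in (i). It yields the printed rate $O_p(h_s)$ when
$h_s\asymp r_n$, and that rate can fail for much smaller radii; see
Example 1(c).

\section{Examples}

This section explains why the printed statements need qualification. It is not
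used in the proof. Take $\D=[-1,1]^3$ with uniformly distributed voxels,
$N\ge n$, $p=S=1$, $\bx_i\equiv\kappa^{-1/2}$, $h=n^{-1/100}$,
$K_{loc}(t)=(1-|t|)_+$ and $K_{st}(t)=e^{-2|t|}$. Writing $d^{(1)}$ for the
first coordinate of $d$, let
\[
\eta_i(d)=\xi_i\cos(\omega d^{(1)})+\xi_i'\sin(\omega d^{(1)}),
\]
where all $\xi_i$, $\xi_i'$ and $\epsilon_i(d)$ are independent standard
normal. Then $S_y=2$, and (R1) and (C2)--(C8) hold, the latter in the form
printed by ZFK. Conditions (C1) and (C9) hold in every case below.

\medskip
{\sc Example 1} (the bias). Let $\omega=1$, $\beta(d)=\one(d^{(1)}>0)$ and
$C_n=n/T$. Then (C10) reads $Nh_1^3e^{-T/3}=o(r_n)$. Suppose that $h_1\to0$
and $N^2h_1^4\to\infty$.

With probability tending to one, two voxels on opposite sides of the jump are
within distance $h_1/2$. Indeed, the jump plane bisects of order $h_1^{-2}$
disjoint cubes of side $h_1/4$. In a Poisson sample of mean size $N/2$, these
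cubes independently have points in both halves, each with probability at least
$c\min(1,Nh_1^3)^2$. Such a sample can be embedded in the grid with
probability tending to one.

By Lemma~\ref{stage1}, the factor $K_{st}$ for such a pair is
$\exp[-\{1+o_p(1)\}T/\kappa]$. By (\ref{bern}), the largest number $m$ of
voxels in a ball $B(a,h_1)$ is $O_p(Nh_1^3+\ell_n)$. Hence, with probability
tending to one,
\[
\max_a|\tilde\beta_1(a)-\beta(a)|\ge(2m)^{-1}\exp[-\{1+o_p(1)\}T/\kappa].
\]
\begin{itemize}
\item[(a)] Take $\kappa=12$, $T=3\log n$, $N=n$ and $Nh_1^3=\log n$. Every
assumption of Theorem~\ref{thm1} holds except (R3). The bias is at least
$n^{-1/4+o_p(1)}$, so part (i) fails.
\item[(b)] Take $\kappa=1$, $T=(\log n)/4$, $N=n^5$ and $h_1=n^{-2}$. Only
(R2) is violated, and the bias is again at least $n^{-1/4+o_p(1)}$.
\item[(c)] Take $\kappa=1$, $T=\log^3n$, $N=\lceil\exp(\log^4n)\rceil$ and
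$Nh_1^3=n$. Every assumption of Theorem~\ref{thm2} holds, with $\delta_L=r_n$
and $M_n=\log n$. The bias is at least $\exp[-\{1+o_p(1)\}\log^3n]$, which is
not $O_p(h_1)$.
\end{itemize}

{\sc Example 2} (the expansion). Let $\beta\equiv0$, $\kappa=1$, $N=n$,
$C_n=n^{1/4}$ and $h_1=1/10$. Then $Z=\sqrt n\Delta$ is the sum of a process
$G$ distributed as $\eta_1$ and independent standard normal noise. Put
$\mu_k=\sum_bw_1^o(a,b)Z(b)^k$, so that $\mu_1=\sqrt nL_1(a)$. By (\ref{bern})
and integration in polar coordinates, uniformly over voxels with
$B(a,h_1)\subset\D$,
\[
\mu_1=\phi(\omega h_1)G(a)+O_p(r_n),\qquad
\phi(x)=\frac{12}x\int_0^1t(1-t)\sin(xt)\,dt .
\]
Suppose that such a voxel is chosen, using only the grid and $G$, so that
$\mu_1=O_p(n^{-1/3})$. We have $\max_b|Z(b)|=O_p(\sqrt{\ell_n})$ and
$\hat v_0(a)=2+o_p(1)$. Expanding the exponential in (\ref{update}) gives
\[
C_n\sqrt n\,\hat\beta_1(a)=2Z(a)\mu_2-\mu_3+o_p(1),
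\qquad\text{whereas}\qquad C_n\sqrt n\,L_1(a)=o_p(1).
\]
Given the grid and $G$, the variable $Z(a)$ is normal with variance one, and
$\mu_2$, $\mu_3$ are within $o_p(1)$ of constants, the first of which is at
least one. Therefore $|\hat\beta_1(a)/L_1(a)|\to\infty$ in probability.
\begin{itemize}
\item[(a)] Take $\omega=20\pi$. Since $\phi(2\pi)=0$, the argument applies to
a fixed voxel whenever its ball lies in $\D$. Only (R4) is violated, and
Theorem~\ref{thm1}(ii) fails.
\item[(b)] Take $\omega=2$, so that all assumptions hold. The function $G$
vanishes at a point $(t,0,0)$ with $|t|\le\pi/4$, and the nearest voxel is
within $O_p(n^{-1/3})$ of it. The argument applies to that voxel, so the
factor $1+o_p(1)$ is not uniform.
\end{itemize}

\section{Discussion}

The proof works because every step of MASS averages the original least squares
estimates. Earlier steps affect only the weights, and a crude error bound is
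enough to make the next weights nearly right. Errors therefore do not
accumulate. No constant in Lemma~\ref{weights} depends on $s$, so $S$ may even
grow with $n$ if the assumptions hold uniformly in $s$.

Early stopping and a cross-validated bandwidth $h$ lie outside both the
original theory and ours. We also do not treat the eigenvalues and
eigenfunctions of $\Sigma_\eta$, which play no part in MASS.

\section{Technical Conditions}

\subsection{Assumptions}

We keep the labels of ZFK and list only the parts that we use. Their eigenvalue
condition (C8) is not needed. Limits involving the random grid are in
probability.

\begin{description}
\item[(C1)] The dimension $p$ is fixed, $n,N\to\infty$, $\ell_n=o(C_n)$ and
$C_n=o(n)$.
\item[(C2)] The processes $\epsilon_i$ are i.i.d. Their values at distinct
locations are independent and uniformly sub-Gaussian.
\item[(C3)] The $\bx_i$ are i.i.d.\ and bounded, and $E\bx_1\bx_1^T$ is
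invertible. The covariates, the $\eta_i$ and the $\epsilon_i$ are independent.
\item[(C4)] The $\eta_i$ are i.i.d., with $\sup_dE|\eta_1(d)|^3<\infty$. The
classes $\{\bx\eta(d)\}$ and $\{\eta(d)\eta(d')\}$ are Donsker. The function
$\Sigma_\eta$ is continuous, and positive on the diagonal.
\item[(C5)] The voxels are i.i.d., independently of the subjects, with a
density that is continuous and positive on $\D$.
\item[(C6)] Both kernels are nonnegative, even, continuous, nonincreasing on
$[0,\infty)$ and positive at zero. Also $K_{loc}$ vanishes outside $(-1,1)$,
and $K_{st}(\infty)=0$.
\item[(C7)] The bandwidth $h$ tends to zero.
\item[(C9)] The function $\beta$ is bounded, and $K_\beta$-Lipschitz in the
interior of each piece. It may depend on $n$ if the partition and these bounds
do not.
\item[(C10)] Let $u_s$ be the least nonzero value of $|\beta(a)-\beta(b)|$
over $\|a-b\|<h_s$, or $\infty$ if there is none. For $1\le s\le S$,
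$r_n/u_s\to0$ and $Nh_s^3K_{st}\{nu_s^2/(3S_yC_n)\}=o(r_n)$.
\item[(C11)] There are $\delta_L=O(r_n)$ and
$\delta_U=M_n\sqrt{C_n/n}=o(1)$, with $M_n\to\infty$, such that
$|\beta(a)-\beta(b)|\notin[\delta_L,\delta_U)$ whenever
$b\in B(a,h_S)\setminus P(a,h_S)$. Moreover $h_S=O(r_n)$ and
$Nh_S^3K_{st}\{M_n^2/(3S_y)\}=o(r_n)$.
\end{description}

\subsection{Conditions Implicit in the Original Proof}

\begin{description}
\item[(R1)] $Nh^3/\ell_n\to\infty$, and there is $c>0$ with
${\rm vol}\{\D\cap B(d,t)\}\ge ct^3$ for all $d\in\D$ and $t\le1$.
\item[(R2)] $\max_a\#\{b\ne a:\|a-b\|<h_s\}=O_p(Nh_s^3)$ for $1\le s\le S$.
\item[(R3)] $\kappa<3$.
\item[(R4)] $v_*=\min_{s,a}v_s(a)$ satisfies $1/v_*=O_p(1)$.
\end{description}

{\sc Remark 3}. Without a condition like (R1), a window may hold fewer than
four voxels, and then $Q_a$ is singular. ZFK use the first half of (R1) in
their Lemma 1. It follows from their full (C7) in the imaging regime $n\le N$,
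because that condition gives $h^{12}\ge1/n$ eventually. The second half makes
precise their convention that boundary points of $\D$ behave like interior
points. They use (R2) to bound the total weight across a jump. By
(\ref{bern}), it is automatic when $\ell_n=O(Nh_1^3)$, and in particular for
fixed radii.

{\sc Remark 4}. Condition (R3) is a choice of units, since rescaling the $j$th
covariate changes $\kappa$ but not the weights. In arbitrary units one can
omit (R3) and replace $S_y$ by $\kappa S_y$ in (C10) and (C11). The original
proof needs the stronger bound $\kappa\le3/2$ when it compares $0.5/\hat v_0$
with $1/(3S_y)$. It uses (R4) when it treats $1/\hat v_{s-1}$ as $O_p(1)$.
Since
\begin{equation}\label{autovar}
v_*\ge\kappa\min\{\Sigma_\eta(d,d'):\|d-d'\|\le2h_S\},
\end{equation}
(R4) follows from (C4) once $h_S$ is below a fixed constant. In particular, it
always holds under (C11).

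\section{Proofs}

Multiplying a kernel by a constant changes neither the weights nor the
assumptions, so let $K_{loc}(0)=K_{st}(0)=1$. Fix $c_0\in(0,1)$ with
$K_{loc}(c_0)\ge1/2$. The letters $c$ and $C$ denote positive constants. By
(C2) and (C4), $c\le S_y\le C$, and by (C3), $\hat\kappa\to\kappa$ in
probability.

We use Bernstein's inequality in the following form (Boucheron, Lugosi and
Massart, 2013, Section 2.8). If the $Y_k$ are independent and
$\sum_kE|Y_k|^q\le q!\,VC^{q-2}/2$ for all integers $q\ge2$, then
$T=\sum_kY_k$ satisfies $P(|T-ET|>t)\le2\exp\{-t^2/(2V+2Ct)\}$. For $N$ such
sums $T_a$, the union bound gives
\begin{equation}\label{bern}
\max_a|T_a-ET_a|=O_p(\sqrt{V\ell_n}+\ell_n).
\end{equation}
In particular, $N$ averages, each of $n$ independent uniformly sub-exponential
variables, are all within $O_p(r_n)=o_p(1)$ of their means. We also use the
fact that a linear combination of independent, centered, uniformly
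sub-Gaussian variables, with a coefficient vector of Euclidean length one, is
uniformly sub-Gaussian (Vershynin, 2018, Proposition 2.6.1). Its square is
then uniformly sub-exponential.

\begin{lemma}\label{stage1}
Under (C1)--(C7) and (R1),
\[
\max_a\|\hat\bbeta(a)-\bbeta(a)\|=O_p(r_n),\qquad
\max_{a,b}|\hat\Sigma_y(a,b)-\Sigma_y(a,b)|=o_p(1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{stage1}]
We have
$\hat\bbeta(a)-\bbeta(a)=(\Omega_n/n)^{-1}n^{-1}\sum_i\bx_i\{\eta_i(a)+\epsilon_i(a)\}$.
Uniformly in $a$, the $\eta$ part is $O_p(n^{-1/2})$ by (C4), and the
$\epsilon$ part is $O_p(r_n)$ by (\ref{bern}). This proves the first claim.

Next we show that, with probability tending to one, for all $a$,
\begin{equation}\label{loclin}
\sum_bg_{ab}=1,\qquad\sum_b|g_{ab}|\le C,\qquad\sum_bg_{ab}^2\le C/(Nh^3).
\end{equation}
The set $A=h^{-1}(\D-a)\cap B(0,c_0)$ has volume at least $c$ by (R1). For a
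unit vector $t=(t_0,t_1)\in\mathbb R\times\mathbb R^3$, (C5) gives
\[
t^TE(Q_a\mid a)\,t\ge cNh^3\int_A(t_0+t_1^Tx)^2\,dx .
\]
For $\gamma\le1/4$, the set $\{x\in A:|t_0+t_1^Tx|\le\gamma\}$ is empty if
$\|t_1\|\le1/2$, and otherwise lies in a slab of width $4\gamma$. For a small
fixed $\gamma$ it covers at most half of $A$, so the integral is at least $c$.
Now apply (\ref{bern}), conditionally on $a$ and with $V=CNh^3$, to the
entries of $Q_a$ and to $\#\{b:k_{ab}\ne0\}$. The deviations are uniformly
$o_p(Nh^3)$ by (R1). Thus, with probability tending to one, every $Q_a$ has
least eigenvalue at least $cNh^3$, so $|g_{ab}|\le C/(Nh^3)$, and for each $a$
at most $CNh^3$ of the $g_{ab}$ are nonzero. Finally, $\sum_bg_{ab}=1$ because
$\sum_bz_{ab}k_{ab}$ is the first column of $Q_a$. This proves (\ref{loclin}).

Regard $\eta(a)=(\eta_i(a))_{i\le n}$ and similar arrays as vectors in
$\mathbb R^n$, with inner product
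$\langle x,x'\rangle_n=n^{-1}\sum_ix_ix_i'$. By (C4) and (\ref{bern}),
uniformly over voxels,
\begin{equation}\label{gram}
\langle\eta(a),\eta(b)\rangle_n=\Sigma_\eta(a,b)+o_p(1),\qquad
\|\epsilon(a)\|_n^2=\Sigma_\epsilon(a,a)+o_p(1).
\end{equation}
By the first claim, $\hat e(b)=\eta(b)+\epsilon(b)+f(b)$ with
$\max_b\|f(b)\|_n=o_p(1)$. The triangle inequality gives
\[
\|\hat\eta(a)-\eta(a)\|_n\le
\sum_b|g_{ab}|\{\|\eta(b)-\eta(a)\|_n+\|f(b)\|_n\}
+\Big\|\sum_bg_{ab}\epsilon(b)\Big\|_n .
\]
Only voxels with $\|a-b\|\le\sqrt3h$ contribute. The first term is therefore
uniformly $o_p(1)$, by (\ref{loclin}), (\ref{gram}) and the uniform continuity
of $\Sigma_\eta$. Given the grid, the square of the second term is
$\sum_bg_{ab}^2$ times an average of $n$ independent uniformly sub-exponential
variables. By (\ref{bern}) and (\ref{loclin}), it is uniformly
$O_p\{1/(Nh^3)\}=o_p(1)$.

Hence $\hat\eta(a)-\eta(a)$ tends to zero in norm, uniformly in $a$, and so
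does $\hat\epsilon(a)-\epsilon(a)=f(a)-\{\hat\eta(a)-\eta(a)\}$. By the
Cauchy--Schwarz inequality, (\ref{gram}) also holds for $\hat\eta$ and
$\hat\epsilon$. This is the second claim.
\end{proof}

The two theorems can now be treated together. Let $W_s(a)\ge1$ be the
normalizing sum in (\ref{oracle}), and let
\[
J_s(a)=\{b\in B(a,h_s):|\beta(a)-\beta(b)|>\delta_s\}
\]
be the set of neighbors that the oracle discards. In Theorem~\ref{thm1}, take
$u_s$ from (C10). In Theorem~\ref{thm2}, take $u_s=\delta_U$, and recall that
(R4) holds by (\ref{autovar}). Put $\tau_s=K_{st}\{nu_s^2/(3S_yC_n)\}$. In
both cases, for $1\le s\le S$,
\begin{equation}\label{gap}
\begin{gathered}
|\beta(a)-\beta(b)|\ge u_s\quad\text{for all }b\in J_s(a),\\
\delta_s=O(r_n),\qquad r_n/u_s=o_p(1),\qquad Nh_s^3\tau_s=o_p(r_n).
\end{gathered}
\end{equation}
In the first case this is (C10). In the second, a voxel in $J_s(a)$ lies
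outside $P(a,h_S)$ by (C9), so (C11) gives the first line. The second line
follows from (C11) and the identities $n\delta_U^2/C_n=M_n^2$ and
$r_n/\delta_U=M_n^{-1}\sqrt{\ell_n/C_n}$. For $s=0$, put $W_0=1$,
$J_0=\emptyset$ and $\delta_0=\tau_0=0$.

We need the following quantities, none of which depends on $s$ or $a$:
\begin{align*}
\rho&=\max_b|\Delta(b)|+\delta_S+r_n, &
\lambda&=\max_{s,a}\ \tau_s\,\#J_s(a),\\
\alpha&=1-K_{st}\{18n\rho^2/(C_nv_*)\}, &
\theta&=2\alpha+\lambda,\\
\nu&=\max_{a,b}|\hat\kappa\hat\Sigma_y(a,b)-\kappa\Sigma_y(a,b)|
+2\kappa S_y(\theta+2\lambda).
\end{align*}
Lemma~\ref{stage1}, (\ref{gap}) and (R2) give $\rho=O_p(r_n)$ and
$\lambda=o_p(r_n)$. Since $n\rho^2/C_n=O_p(\ell_n/C_n)=o_p(1)$, (R4) gives
$\alpha=o_p(1)$. Then $\theta=o_p(1)$, and $\nu=o_p(1)$ by
Lemma~\ref{stage1}.

\begin{lemma}\label{weights}
Under the assumptions of either theorem, with probability tending to one, for
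all $0\le s\le S$ and all voxels $a,b$,
\begin{equation}\label{key}
|w_s(a,b)-w_s^o(a,b)|\le\theta\,w_s^o(a,b)
+\frac{2\tau_s}{W_s(a)}\one\{b\in J_s(a)\},
\end{equation}
and consequently
\begin{equation}\label{cons}
|\tilde\beta_s(a)-\beta(a)|\le\delta_s
+4\|\beta\|_\infty\frac{\tau_s\,\#J_s(a)}{W_s(a)},\qquad
|\hat v_s(a)-v_s(a)|\le\nu .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{weights}]
First, (\ref{key}) at a given step implies (\ref{cons}) at that step. For the
bias, neighbors outside $J_s(a)$ contribute at most $\delta_s$ in total, and
each voxel in $J_s(a)$ has weight at most $2\tau_s/W_s(a)$. For the variance,
the probability vectors $w=w_s(a,\cdot)$ and $w^o=w_s^o(a,\cdot)$ satisfy
$\|w-w^o\|_1\le\theta+2\lambda$, the entries of $\Sigma_y$ are bounded by
$S_y$, and
\[
\hat v_s(a)-v_s(a)=w^T(\hat\kappa\hat\Sigma_y-\kappa\Sigma_y)w
+\kappa(w-w^o)^T\Sigma_y(w+w^o).
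\]

Now work on the event
\begin{equation}\label{event}
\alpha\le\frac12,\qquad4\|\beta\|_\infty\lambda\le r_n,\qquad
\nu\le\frac{v_*}2,\qquad
\min_{s\ge1}\Big(1-\frac{2\rho}{u_s}\Big)_+^2\ge\frac{\kappa S_y+\nu}{3S_y}.
\end{equation}
Its probability tends to one; the two sides of the last inequality tend to $1$
and to $\kappa/3<1$. We prove (\ref{key}) on this event by induction. It is
trivial for $s=0$. If it holds at step $s-1$, then (\ref{cons}) and
(\ref{event}) give, for every $a$,
\[
|\hat\beta_{s-1}(a)-\beta(a)|\le\rho,\qquad
v_*/2\le\hat v_{s-1}(a)\le\kappa S_y+\nu .
\]
Let $b\in B(a,h_s)$. If $b\notin J_s(a)$, then
$|\hat\beta_{s-1}(a)-\hat\beta_{s-1}(b)|\le3\rho$, so the factor $K_{st}$ in
(\ref{update}) lies in $[1-\alpha,1]$. If $b\in J_s(a)$, the same difference
is at least $u_s-2\rho$, so the factor is at most $\tau_s$ by the last
inequality in (\ref{event}).

The normalizing sum in (\ref{update}) therefore lies between
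$(1-\alpha)W_s(a)$ and $W_s(a)+\lambda\le(1+\lambda)W_s(a)$. For
$b\in J_s(a)$ this gives $w_s(a,b)\le2\tau_s/W_s(a)$, while $w_s^o(a,b)=0$.
For all other $b$ it gives
\[
\frac{1-\alpha}{1+\lambda}\,w_s^o(a,b)\le w_s(a,b)\le
\frac1{1-\alpha}\,w_s^o(a,b).
\]
Both fractions are within $2\alpha+\lambda=\theta$ of one, so (\ref{key})
holds at step $s$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
By (\ref{cons}), uniformly in $a$, the bias is at most $\delta_s+o_p(r_n)$ and
the variance error is $o_p(1)$. At $s=0$ the bias is zero. This proves (i) and
(iii) of both theorems.

Multiplying (\ref{key}) by $|\Delta(b)|$ and summing gives
\begin{equation}\label{rem}
|\hat\beta_s(a)-\tilde\beta_s(a)-L_s(a)|\le
\theta\sum_bw_s^o(a,b)|\Delta(b)|
+\frac{2\lambda}{\#J_s(a)}\sum_{b\in J_s(a)}|\Delta(b)|,
\end{equation}
where the last term is zero if $J_s(a)$ is empty. The right side is uniformly
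$o_p(r_n)$. Together with (i) in the case of Theorem~\ref{thm1}, this proves
the uniform statements in (ii).

Let $a$ now be a fixed voxel. The two averages of $|\Delta(b)|$ in (\ref{rem})
have weights that depend only on the grid. Given the grid and the covariates,
$E|\Delta(b)|\le\sqrt{\hat\kappa S_y/n}$ for every $b$. By Markov's inequality
both averages are $O_p(n^{-1/2})$, and so
\begin{equation}\label{lin}
\hat\beta_s(a)-\tilde\beta_s(a)=L_s(a)+o_p(n^{-1/2}).
\end{equation}
Write $\sqrt nL_s(a)=\sum_i\chi_i\zeta_i$, where $\chi_i$ is the $j$th
coordinate of $\sqrt n\,\Omega_n^{-1}\bx_i$ and
$\zeta_i=\sum_bw_s^o(a,b)\{\eta_i(b)+\epsilon_i(b)\}$. Under the same
conditioning, the $\zeta_i$ are i.i.d.\ and centered, with variance
$v_s(a)/\kappa\ge v_*/\kappa$. Their third absolute moments are bounded, by
Jensen's inequality. Also $\sum_i\chi_i^2=\hat\kappa$ and
$\max_i|\chi_i|=O_p(n^{-1/2})$. The Lyapunov ratio is thus $O_p(n^{-1/2})$,
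and $\sqrt{n/v_s(a)}\,L_s(a)$ is asymptotically standard normal, conditionally
and hence unconditionally. In particular $1/\{\sqrt nL_s(a)\}=O_p(1)$, so the
remainder in (\ref{lin}) is $L_s(a)\,o_p(1)$. This completes the proof of
Theorem~\ref{thm2}.

For Theorem~\ref{thm1} it remains to replace $\tilde\beta_s(a)$ by $\beta(a)$
in (\ref{lin}). Almost surely $a$ is off the jump surface, so $\beta$ is
constant on $\D\cap B(a,t)$ for some $t>0$ not depending on $n$. If
$h_s\le t$, then $J_s(a)$ is empty and the bias is zero. If $h_s>t$, each
voxel in $B(a,c_0t)$ contributes at least $1/2$ to $W_s(a)$, and the
proportion of voxels in that ball has a positive limit. In either case
(\ref{cons}) gives
\[
\tilde\beta_s(a)-\beta(a)=O_p(\lambda/N)=o_p(r_n/N)=o_p(n^{-1/2}).\qedhere
\]
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
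\item Becker, S. M. A. and Math\'e, P. (2013), ``A Different Perspective on
the Propagation-Separation Approach,'' {\it Electronic Journal of Statistics},
7, 2702--2736.
\item Berger, M. and Holzmann, H. (2024), ``Optimal Rates for Estimating the
Covariance Kernel from Synchronously Sampled Functional Data,''
arXiv:2407.13641.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013), {\it Concentration
Inequalities}, Oxford University Press.
\item Einmahl, U. and Mason, D. M. (2000), ``An Empirical Process Approach to
the Uniform Consistency of Kernel-Type Function Estimators,'' {\it Journal of
Theoretical Probability}, 13, 1--37.
\item Hall, P., M\"uller, H.-G., and Wang, J.-L. (2006), ``Properties of
Principal Component Methods for Functional and Longitudinal Data Analysis,''
{\it The Annals of Statistics}, 34, 1493--1517.
\item Li, Y. and Hsing, T. (2010), ``Uniform Convergence Rates for
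Nonparametric Regression and Principal Component Analysis in
Functional/Longitudinal Data,'' {\it The Annals of Statistics}, 38,
3321--3351.
\item Li, Y., Zhu, H., Shen, D., Lin, W., Gilmore, J. H., and Ibrahim, J. G.
(2011), ``Multiscale Adaptive Regression Models for Neuroimaging Data,''
{\it Journal of the Royal Statistical Society, Series B}, 73, 559--578.
\item Polzehl, J. and Spokoiny, V. (2000), ``Adaptive Weights Smoothing with
Applications to Image Restoration,'' {\it Journal of the Royal Statistical
Society, Series B}, 62, 335--354.
\item Polzehl, J. and Spokoiny, V. (2006), ``Propagation-Separation Approach
for Local Likelihood Estimation,'' {\it Probability Theory and Related
Fields}, 135, 335--362.
\item Tsybakov, A. B. (2009), {\it Introduction to Nonparametric Estimation},
Springer.
\item Vershynin, R. (2018), {\it High-Dimensional Probability}, Cambridge
University Press.
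\item Yu, S., Wang, G., Wang, L., and Yang, L. (2021), ``Multivariate Spline
Estimation and Inference for Image-on-Scalar Regression,'' arXiv:2106.01431.
\item Zhu, H., Fan, J., and Kong, L. (2014), ``Spatially Varying Coefficient
Model for Neuroimaging Data with Jump Discontinuities,'' {\it Journal of the
American Statistical Association}, 109, 1084--1098; arXiv:1310.1183.
\item Zhu, H., Li, R., and Kong, L. (2012), ``Multivariate Varying Coefficient
Model for Functional Responses,'' {\it The Annals of Statistics}, 40,
2634--2666.
\end{list}

\end{document}
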